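# Inverse $p$-Median Problems for Arbitrary $p$: Swap-Optimal Plans Become Optimal at Distortion 16

Claude

*Autonomous unpublished manuscript*

**Abstract** A plan consists of $p$ facilities together with an edge from every other vertex to the facility that serves it. On a complete graph with metric lengths every allocation is a plan. We prove that a plan which cannot be improved by exchanging one facility becomes globally optimal after each edge length is multiplied by a suitable factor between $1/4$ and $4$. This distortion of 16 is best possible. Consequently, the least distortion that makes a prescribed plan optimal can be approximated within a factor of 16 in polynomial time, with $p$ part of the input. If only the facilities are prescribed, no constant factor is possible unless $\mathcal P=\mathcal{NP}$. The results also address a question of Makarychev and Makarychev on metric perturbations of local optima: a constant distortion always suffices, but $3+O(1/\rho)$ does not suffice for $\rho$-swap optima if the clusters are to be kept.

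**Keywords** Location problem · inverse optimization · $p$-median · local search · approximation algorithm

## 1 Introduction

Inverse optimization asks how little the data of a problem must change for a given solution to be optimal; see the survey of Heuberger [16]. For location problems on graphs the data are vertex weights and edge lengths.

Burkard, Pleschiutschnig and Zhang [8] solved the inverse $p$-median problem with variable weights in polynomial time for fixed $p$. Variable lengths were treated by Gassner [12] for the 1-maxian problem and by Nguyen and Vui [20] for the $p$-maxian problem on trees. Our starting point is the paper of Baroughi Bonab, Burkard and Gassner [6]. They proved that the inverse $p$-median problem with variable edge lengths is $\mathcal{NP}$-hard, and they solved the case $p=2$ on trees by fixing the allocation of the clients and then solving a linear program. For general $p$ their program has $\binom n{p-1}$ constraints. On general graphs there is a further obstacle, since even checking the optimality of a solution is hard (compare Bulut and Ralphs [7]). A metaheuristic was proposed by Alizadeh and Bakhteh [1]. We know of no earlier approximation guarantee for arbitrary $p$.

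A natural remedy is to compare the prescribed solution only with the solutions obtained by exchanging one facility, as in the heuristic of Teitz and Bart [21]. Arya et al. [3] showed that a solution which is optimal under exchanges of up to $\rho$ facilities has an *objective value* within a factor $3+2/\rho$ of the optimum. For the inverse problem we need to know how far the *lengths* are from lengths for which such a solution is exactly optimal.

The closest earlier work comes from clustering. Cohen-Addad and Schwiegelshohn [9] and Balcan and White [5] analysed local search on instances that are stable under perturbations. Building on this, Makarychev and Makarychev [17, 18] showed that a $\rho$-swap optimum becomes optimal if all distances, except those from the clients to their own facilities, are multiplied by $3+O(1/\rho)$. The new values violate the triangle inequality in general, so they are not the distances of a network. In [18] they ask whether a metric perturbation with this factor exists. Passing to shortest paths, as is done for stable instances in [2], does not settle the matter, because the short edges then become shortcuts for competing solutions.

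We prove the following results. Here a *plan* prescribes the facilities and, for every client, a single edge along which it is served.

- On every graph, a swap-optimal plan can be made optimal at distortion at most 16 (Theorem 3). The new lengths are explicit and come with a dual certificate.
- The inverse problem for plans has a polynomial 16-approximation with respect to distortion, for arbitrary $p$. With the linear costs and bounds of [6], it can be solved up to a factor of 4 in each edge length (Theorem 4).
- The constant 16 in Theorem 3 is exact, even for metrics with unit weights and even if clients may be reallocated (Theorem 5).
- For every $\rho$, a distortion arbitrarily close to $7/2$ may be needed to make the clusters of a $\rho$-swap optimum optimal (Theorem 6). Thus the question in [18] has a negative answer when a solution is understood as a partition into clusters.

Section 2 contains the definitions and Section 3 the limits of approximability. The main theorem is proved in Section 4 and applied to the inverse problem in Section 5. Section 6 gives the two lower bounds.

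## 2 The inverse $p$-median problem for sets and for plans

Let $G=(V,E)$ be a connected graph with $n$ vertices, positive weights $w(v)$ and positive lengths $\ell_e$. Let $d_\ell$ be the shortest path distance, and put
$$f_\ell(T)=\sum_{v\in V}w(v)\,d_\ell(v,T)\qquad(T\subseteq V).$$
A $p$-set is a subset of $V$ with $p$ elements. A *$p$-median* is a $p$-set that minimizes $f_\ell$; by Hakimi [15] nothing is gained by placing facilities inside edges. A $p$-set $S$ is *$\rho$-swap-optimal* if $f_\ell(S)\le f_\ell(T)$ for all $p$-sets $T$ with $|T\setminus S|\le\rho$. It is *strictly* so if the inequality is strict for $T\ne S$. We omit $\rho$ if $\rho=1$, and we write $z^+=\max\{z,0\}$.

A *plan* $(S,a)$ consists of a $p$-set $S$ and a map $a:V\to S$ such that $a(s)=s$ for $s\in S$ and $(v,a(v))\in E$ for $v\notin S$. The edges $(v,a(v))$ are the *service edges*, and the sets $C_s=a^{-1}(s)$ are the *clusters*. The plan is *optimal* with respect to $\ell$ if
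$$\sum_{v\notin S}w(v)\,\ell_{(v,a(v))}\le f_\ell(T)\tag{1}$$
for all $p$-sets $T$. It is *swap-optimal* if (1) holds whenever $|T\setminus S|\le1$. The competitors $T$ may use arbitrary paths. For $T=S$, condition (1) says that every service edge is a shortest path to $S$.

The *distortion* of new lengths $\tilde\ell$ is the largest ratio $\tilde\ell_e/\ell_e$ divided by the smallest. Optimality is invariant under scaling, so distortion at most $\gamma$ can be written as $\ell\le\tilde\ell\le\gamma\ell$. The *inverse problem for sets* asks for lengths that make a given set $S$ a $p$-median. The *inverse problem for plans* asks for lengths that make a given plan optimal. We consider two objectives:

(i) minimize the distortion;

(ii) as in [6], minimize $\sum_e\big(c_e^+(\tilde\ell_e-\ell_e)^++c_e^-(\ell_e-\tilde\ell_e)^+\big)$ subject to $\ell_e-u_e^-\le\tilde\ell_e\le\ell_e+u_e^+$, where $c_e^\pm,u_e^\pm\ge0$ and $u_e^-<\ell_e$.

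A *metric network* is a complete graph whose lengths satisfy the triangle inequality. There every allocation is a plan. Moreover, $\ell\le\tilde\ell\le\gamma\ell$ implies $\ell\le d_{\tilde\ell}\le\gamma\ell$. Hence for objective (i) we may assume that $\tilde\ell$ is a metric, and service along single edges is no restriction.

We shall use Goldman's majority argument [13] in the following form.

**Lemma 1** *Let $S$ be a $p$-median and allocate every vertex to a nearest facility. Let $s\in S$ and $t\notin S$. The vertices allocated to $s$ that have a shortest path to $s$ through $t$ carry at most half of the weight allocated to $s$.*

*Proof* If $s$ is replaced by $t$, these vertices save $d_\ell(s,t)$, and the other vertices allocated to $s$ lose at most $d_\ell(s,t)$. ∎

## 3 Computational complexity of minimizing the distortion

### 3.1 The inverse problem for sets

Let positive integers $b_1,\dots,b_k$ with sum $2B$ form an instance of Partition [11].

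First take the unit-length graph in which vertices $s,v_1,\dots,v_k$ are each joined to two vertices $x$ and $y$. This graph is series-parallel. Let $w(v_i)=4b_i$ and $w(s)=w(x)=w(y)=1$. Suppose that $s$ is a 1-median for some positive lengths. By Lemma 1, each branch of a shortest path tree rooted at $s$ has weight at most $4B+3/2$. So there are two branches, and they solve the Partition instance. Conversely, a solution of Partition defines such a spanning tree. If all other edges receive length 3, the distances are those of the tree, and $s$ is a 1-median [13].

Next take the metric network on $s_1,s_1^*,s_2,s_2^*,v_1,\dots,v_k$ in which the edges $(s_j,s_j^*)$ have length $\delta\le1/2$ and all others have length 1. Let $w(s_j)=2B$, $w(s_j^*)=3B$, $w(v_i)=b_i$ and $S=\{s_1,s_2\}$. At a distortion below $1/\delta$, the facility nearest to $s_j^*$ is $s_j$. If $S$ is a 2-median, Lemma 1 then forces each $s_j$ to serve vertices $v_i$ of total weight at least $B$, which solves Partition.

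Conversely, given a solution of Partition, form a tree from the edges $(s_1,s_2)$, $(s_j,s_j^*)$ and the edges from each $v_i$ to its facility. Its metric has distortion at most 3. In this metric every set with one vertex from each pair $\{s_j,s_j^*\}$ has value $2B+6B\delta\le5B$, and every other 2-set has value at least $5B$. So $S$ is a 2-median. Since $\delta$ is arbitrary, we obtain the following theorem.

**Theorem 1** *It is $\mathcal{NP}$-hard to approximate the least distortion in the inverse problem for sets within any constant factor. This holds for $p=1$ on series-parallel graphs and for $p=2$ on metric networks.*

### 3.2 The inverse problem for plans

We adapt the usual reduction from covering problems to location problems (compare [14]). Feige [10] showed that for a system of $m$ sets of equal size $N/p$ on $N$ elements it is $\mathcal{NP}$-hard to distinguish two cases: some $p$ sets cover all elements, or any $p$ sets cover at most $0.65N$ elements. By duplicating elements we may assume that $N\ge220$ and that $m/N$ is as small as we like.

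Take facilities $s_1,\dots,s_p$, a vertex for every set, and a client $(x,i)$ for every element $x$ and every $i\le p$. All weights are 1. Client $(x,i)$ has distance $5/4$ from $s_i$ and distance 1 from the sets containing $x$. All other distances are 2. The plan allocates $(x,i)$ to $s_i$ and the set vertices to $s_1$.

In the first case a cover has value at most $Np+2m+2p$, while the plan has value at least $5Np/4$. The distortion must be at least the quotient of these numbers, which is arbitrarily close to $5/4$.

In the second case, exchange any $j$ facilities. The opened sets cover at most $\min\{jN/p,\,0.65N\}$ elements. Hence the savings are at most $j(N/4+2)$. The uncovered clients of the closed facilities lose at least $\frac34j(0.35N-1)$ in total, which is no smaller. So the plan is already optimal. This proves the next theorem.

**Theorem 2** *It is $\mathcal{NP}$-hard to approximate the least distortion in the inverse problem for plans within a constant factor smaller than $5/4$, even on metric networks with unit weights.*

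## 4 Making a swap-optimal plan optimal

Let $(S,a)$ be swap-optimal with respect to $\ell$, and write $d=d_\ell$. For $p=1$ the plan is already optimal, so let $p\ge2$. Define
$$h(v)=d(v,S),\qquad \sigma(v)=d\big(v,S\setminus\{a(v)\}\big)-h(v).$$
The service edge of $v\notin S$ has length $h(v)$. For $s\in S$, the number $D_s=\sigma(s)$ is the distance to the nearest other facility. The triangle inequality gives $0\le\sigma(v)\le D_s$ for $v\in C_s$.

Opening a vertex $t\notin S$ saves
$$\Gamma(t)=\sum_{v\in V}w(v)\,\big(h(v)-d(v,t)\big)^+.$$
Swap-optimality says that closing a facility $s$ afterwards costs at least as much:
$$\Gamma(t)\le\sum_{v\in C_s}w(v)\min\big\{\sigma(v),\,(d(v,t)-h(v))^+\big\}\qquad(s\in S,\ t\notin S).\tag{2}$$

### 4.1 The new edge lengths

We fix a price for a facility,
$$\lambda=2\min_{s\in S}\sum_{v\in C_s}w(v)\sigma(v)>0,$$
and distribute it over each cluster. Let $\tau_s$ be the least number with
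$$\sum_{v\in C_s}w(v)\beta(v)=\lambda,\qquad\text{where }\ \beta(v)=\min\{4\sigma(v),\tau_s\}\ \text{ for } v\in C_s.\tag{3}$$
Since $\min\{4\sigma(v),2D_s\}\ge2\sigma(v)$, this number exists and satisfies
$$0<\tau_s\le2D_s.\tag{4}$$
The numbers $\tau_s$ resemble the radii of Mettu and Plaxton [19].

Next we define a local scaling factor. Let $\varphi(s)=4$ for $s\in S$ and
$$\varphi(v)=\min\Big\{4,\ \max\Big\{2,\ \max_{s\in S}\frac{\tau_s}{d(v,s)}\Big\}\Big\}\qquad(v\notin S).$$
Put $g(v)=\varphi(v)h(v)$ and
$$\tilde h(v)=\max\Big\{\min\{4h(v),\tau_{a(v)}\},\ g(v)-\beta(v)\Big\}.\tag{5}$$
Note that $\tilde h=0$ on $S$. The new lengths are
$$\tilde\ell_e=\begin{cases}\tilde h(v)&\text{if $e$ is the service edge }(v,a(v)),\\ 16\,\ell_e&\text{otherwise.}\end{cases}$$

The first term in (5) is at most $g(v)$, by the definition of $\varphi$. If $\tau_{a(v)}\ge h(v)$, this term is at least $h(v)$. Otherwise the second term is at least $2h(v)-\tau_{a(v)}>h(v)$. Therefore
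$$h\le\tilde h\le g\le4h\qquad\text{and}\qquad g\le\tilde h+\beta.\tag{6}$$
In particular, $\ell\le\tilde\ell\le16\ell$.

The factor $\varphi$ is chosen so that scaled savings do not exceed the price.

**Lemma 2** *For every $t\notin S$ we have $\varphi(t)\Gamma(t)\le\lambda$.*

*Proof* By (2), $2\Gamma(t)\le\lambda$. If $\varphi(t)>2$, then $\varphi(t)d(s,t)\le\tau_s$ for some $s\in S$. For $v\in C_s$ we have $d(v,t)-h(v)\le d(s,t)$. Since $\varphi(t)\le4$, inequality (2) gives
$$\varphi(t)\Gamma(t)\le\sum_{v\in C_s}w(v)\min\{4\sigma(v),\tau_s\}=\lambda.\qquad∎$$

### 4.2 The new distances

For an ordered pair $(v,t)$ of vertices let
$$x=d(v,t)+h(v)-h(t),\qquad y=d(v,t)+h(t)-h(v).$$
Both numbers are nonnegative, and $8x+8y=16\,d(v,t)$.

**Lemma 3** *For all $v,t\in V$,*
$$\tilde h(v)\le\tilde h(t)+8x\qquad\text{and}\qquad\beta(v)\le\beta(t)+4y.$$
*If $v$ and $t$ lie in different clusters, then even $\beta(v)\le4y$.*

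*Proof* We first show that
$$g(v)\le g(t)+4x.\tag{7}$$
This is clear for $v\in S$. Otherwise let $\theta=1+d(v,t)/h(v)$. For every $s\in S$ we have $d(t,s)\le d(v,s)+d(v,t)\le\theta\,d(v,s)$, and hence $\varphi(v)\le\theta\varphi(t)$. Thus
$$g(v)\le\varphi(t)\big(h(v)+d(v,t)\big)=\varphi(t)\big(h(t)+x\big),$$
which gives (7).

Let $v$ and $t$ lie in different clusters. Then $\sigma(v)\le d(v,a(t))-h(v)\le y$, and symmetrically $\sigma(t)\le x$. So $\beta(v)\le4y$ and $\beta(t)\le4x$. By (6) and (7),
$$\tilde h(v)\le g(t)+4x\le\tilde h(t)+\beta(t)+4x\le\tilde h(t)+8x.$$

Now let $v$ and $t$ lie in the same cluster. Then $\sigma(v)\le\sigma(t)+y$ and $\sigma(t)\le\sigma(v)+x$. Hence $\beta(v)\le\beta(t)+4y$ and $\beta(t)\le\beta(v)+4x$. When we pass from $t$ to $v$, the first term in (5) grows by at most $4x$, and by (7) the second grows by at most $8x$. ∎

Write $\tilde d=d_{\tilde\ell}$ and $\alpha=\tilde h+\beta$. Lemma 3 yields
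$$\alpha(v)\le\tilde h(z)+16\,d(v,z)\qquad\text{if $v$ and $z$ lie in different clusters.}\tag{8}$$
It also shows that $\tilde h$ changes along any edge by at most the new length of that edge; for service edges this holds by definition. Consequently
$$\tilde d(v,S)=\tilde d(v,a(v))=\tilde h(v)\qquad(v\in V).\tag{9}$$
The next lemma controls the shortcuts created by the service edges.

**Lemma 4** *Let $v\in C_s$ and $t\in V$. Then*
$$\tilde d(v,t)\ge\begin{cases}\min\{16\,d(v,t),\ \alpha(v)\}&\text{if }t\notin C_s,\\ \min\{16\,d(v,t),\ \alpha(v),\ \tilde h(v)+\tilde h(t)\}&\text{if }t\in C_s.\end{cases}$$

*Proof* We first claim that $\tilde d(s,t)\ge\tau_s$ for $t\notin C_s$. A path from $s$ to $t$ contains an edge $(z,z')$ with $z\in C_s$ and $z'\notin C_s$, and this is not a service edge. By (9) and (5), the new length of the path is at least
$$\tilde h(z)+16\,d(z,z')\ge\min\{\tau_s,\ 4h(z)+4d(z,z')\}.$$
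Moreover, $D_s\le h(z)+d(z,z')+h(z')\le2h(z)+2d(z,z')$. The claim follows from (4).

Now consider a path from $v$ to $t$. If it has no service edge, its new length is at least $16\,d(v,t)$. Otherwise consider its first service edge.

If this edge lies in $C_s$, the path visits $s$ and has length at least $\tilde h(v)+\tilde d(s,t)$. For $t\in C_s$ this equals $\tilde h(v)+\tilde h(t)$. For $t\notin C_s$ it is at least $\tilde h(v)+\tau_s\ge\alpha(v)$.

If the edge lies in another cluster, let $z$ be the endpoint that is reached first. The part of the path before $z$ has length at least $16\,d(v,z)$. The remaining part contains a facility, so it has length at least $\tilde h(z)$. By (8) the sum is at least $\alpha(v)$. ∎

### 4.3 A certificate of optimality

We use the standard dual of the linear relaxation of the $p$-median problem; see for instance [4] for its use as a certificate. Let $b(v,t)=(\alpha(v)-\tilde d(v,t))^+$.

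**Lemma 5** *For every $t\in V$ we have $\sum_{v}w(v)\,b(v,t)\le\lambda$.*

*Proof* Let $t\in C_s$. We distinguish three cases.

**Case 1.** $t=s$. By (9), $b(v,s)=\beta(v)$ for $v\in C_s$. By Lemma 4 and (8), $b(v,s)=0$ for $v\notin C_s$. The claim follows from (3).

**Case 2.** $\tilde h(t)>\tau_s$. Then the maximum in (5) is attained by the second term, so $\alpha(t)=g(t)$. For $v\in C_s$ we have $\tilde h(v)+\tilde h(t)\ge\alpha(v)$. Hence Lemma 4 gives $b(v,t)\le(\alpha(v)-16\,d(v,t))^+$ for all $v\in V$. Using Lemma 3 and $h(t)=h(v)-d(v,t)+y$, we get
$$\alpha(v)\le\varphi(t)h(t)+8x+4y\le\varphi(t)\big(h(v)-d(v,t)\big)+8x+8y.$$
Thus $b(v,t)\le\varphi(t)(h(v)-d(v,t))^+$, and Lemma 2 proves the claim.

**Case 3.** $t\ne s$ and $\tilde h(t)\le\tau_s$. Let $\psi=\tilde h(t)/h(t)\le4$. In the same way, Lemma 3 gives $\tilde h(v)\le\psi(h(v)-d(v,t))+8x+4y$, that is,
$$\tilde h(v)-16\,d(v,t)\le\psi\big(h(v)-d(v,t)\big)-4y.\tag{10}$$
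For $v\notin C_s$ we have $\beta(v)\le4y$. So (10) and Lemma 4 yield
$$b(v,t)\le\psi\big(h(v)-d(v,t)\big)^+.\tag{11}$$
For $v\in C_s$ put $q(v)=\min\{\sigma(v),(d(v,t)-h(v))^+\}$, and note that $q(v)\le h(t)$. We claim that
$$b(v,t)\le\beta(v)+\psi\big(h(v)-d(v,t)\big)^+-\psi\,q(v).\tag{12}$$
By Lemma 4 it suffices to bound three numbers by the right-hand side of (12).

- For $\alpha(v)-16\,d(v,t)$ the bound follows from (10).
- For $\beta(v)-\tilde h(t)$ it follows from $\psi q(v)\le\tilde h(t)$.
- For $0$ it follows from $\psi q(v)\le\min\{4\sigma(v),\tilde h(t)\}\le\beta(v)$.

Summing (11) and (12) with the weights $w(v)$ and using (3) and (2), we obtain
$$\sum_v w(v)\,b(v,t)\le\lambda+\psi\Big(\Gamma(t)-\sum_{v\in C_s}w(v)q(v)\Big)\le\lambda.\qquad∎$$

Let $T$ be any $p$-set. For every $v$ we have $\tilde d(v,T)\ge\alpha(v)-\sum_{t\in T}b(v,t)$. By Lemma 5 and (3),
$$f_{\tilde\ell}(T)\ge\sum_v w(v)\alpha(v)-p\lambda=\sum_v w(v)\tilde h(v).$$
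The right-hand side is the value of the plan, so (1) holds for $\tilde\ell$. We have proved the main theorem.

**Theorem 3** *Let $(S,a)$ be a swap-optimal plan on a graph with lengths $\ell$. Then one can compute in polynomial time lengths $\tilde\ell$ with $\ell\le\tilde\ell\le16\ell$ for which the plan is optimal. In particular, every swap-optimal set in a metric network is a $p$-median, with the same clusters, of a metric of distortion at most 16.*

Since the proof exhibits a dual solution, the plan is even optimal for the linear relaxation with respect to $\tilde\ell$.

## 5 The inverse problem for plans with arbitrary $p$

Now let $(S,a)$ be any plan. Let $\mathcal N$ be the family of the $p(n-p)+1$ sets $T$ with $|T|=p$ and $|T\setminus S|\le1$. Consider the following linear system in lengths $\hat\ell_e$ and potentials $\pi_v^T$:
$$
\begin{aligned}
(\mathrm P)\qquad&\sum_{v\notin S}w(v)\,\hat\ell_{(v,a(v))}\le\sum_{v\in V}w(v)\,\pi^T_v&&\text{for all }T\in\mathcal N,\\
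&-\hat\ell_{(u,v)}\le\pi^T_u-\pi^T_v\le\hat\ell_{(u,v)}&&\text{for all }T\in\mathcal N,\ (u,v)\in E,\\
&\pi^T_t=0&&\text{for all }T\in\mathcal N,\ t\in T.
\end{aligned}
$$
The last two lines imply $\pi_v^T\le d_{\hat\ell}(v,T)$, and they allow equality for all $v$ simultaneously. Hence positive lengths $\hat\ell$ extend to a solution of (P) exactly when the plan is swap-optimal with respect to $\hat\ell$.

For objective (i) we minimize $\gamma$ subject to (P) and $\ell\le\hat\ell\le\gamma\ell$. For objective (ii) we minimize the modification cost subject to (P) and the bounds. Both problems are linear programs of polynomial size, and both are relaxations of the inverse problem. If the relaxation is infeasible, so is the inverse problem. Otherwise we apply Theorem 3 to an optimal solution $\hat\ell$ and divide the resulting lengths by 4. This gives the following result.

**Theorem 4** *For the inverse problem for plans on arbitrary graphs, with $p$ part of the input, there is a polynomial algorithm that either proves infeasibility or finds lengths $\tilde\ell$ for which the plan is optimal and which have the following property.*

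*(i) For the distortion objective, the distortion of $\tilde\ell$ is at most 16 times the least possible one.*

*(ii) For linear costs and bounds, $\hat\ell/4\le\tilde\ell\le4\hat\ell$, where $\hat\ell$ satisfies the bounds and costs no more than any feasible solution of the inverse problem.*

In part (ii) the guarantees on cost and bounds refer to $\hat\ell$, not to $\tilde\ell$. Some tolerance is unavoidable there: by Section 3.2 it is hard to decide whether cost zero suffices.

## 6 Lower bounds on the distortion

Both examples are metric networks with rational weights. To obtain unit weights we use *blow-ups*. Choose an integer $K$ such that all numbers $Kw(v)$ are integers. Replace each vertex $v$ by $Kw(v)$ copies of weight 1 at a small mutual distance $\eta$, keep all other distances, and place a facility on one copy of each $s\in S$.

If $S$ is strictly $\rho$-swap-optimal, then the blow-up is $\rho$-swap-optimal for small $\eta$. Indeed, an exchange that keeps the set of underlying vertices does not change the value. Any other exchange increases the value for $\eta=0$, and hence for small $\eta$.

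### 6.1 The constant 16 is best possible

Let $H\ge4$ and $M\ge3$ be integers, and let $\omega>0$ be rational and small in terms of $H$ and $M$. Put
$$A=\frac H{H+2},\qquad B=\frac{H-2}H,\qquad\text{so that}\quad 2-B=\frac1A.$$
The distances in a *main block* are those of the following tree.

- A facility $o$ is joined to clients $t_1,t_2$ by edges of length $H$.
- Each $t_i$ is joined to a branching point $u_i$ by an edge of length 1. The points $u_i$ are not vertices of the network.
- Each $u_i$ is joined to $M$ *outer facilities* of its own by paths of length $H+1$. The path to the outer facility $s$ contains a client $z_s$ at distance $\omega^3$ from $u_i$.
- Every facility $s$, including $o$, has a pendant *twin* $s^*$ at distance $\omega^4$.

The weights are $w(t_i)=1$, $w(o)=B/2$, $w(o^*)=B/2+\omega$ and, for outer facilities $s$,
$$w(s)=A/2+\omega,\qquad w(s^*)=w(s)+\omega^2/2,\qquad w(z_s)=\omega^2.$$
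A *price block* is a path with two edges of length $2H-2$. Its middle vertex is a facility of weight $\omega$, and its ends are clients of weight 1. The network consists of $M$ blocks of each kind, and vertices in different blocks have distance $100H$. Let $S$ be the set of all facilities.

**Lemma 6** *The set $S$ is strictly swap-optimal.*

*Proof* We check that (2) holds strictly. Replacing a facility by its twin increases the value, because the twin has less than half of the weight of the cluster and $\sigma\ge\omega^4$ on the cluster. An exchange inside a price block increases the value by $\omega(2H-2)$. Every other exchange that closes a price block is far more expensive.

It remains to close a facility of a main block and open a vertex $t$ other than its twin. The table lists $\Gamma(t)$ and lower bounds for the right-hand side of (2). In the last column we use that at least one client $t_i$ of $o$ loses 2, and that both do if $t$ lies in a price block.

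| opened vertex $t$ | $\Gamma(t)$ | outer facility closed | $o$ closed |
|---|---|---|---|
| a client $t_i$ | $H+O(\omega^2)$ | $(A+2\omega)(H+2)$ | $(B+\omega)H+2$ |
| a client $z_s$ or a twin | $\le H-1+O(\omega^2)$ | $A(H+1-\omega^3)$ | $(B+\omega)H+2$ |
| a client of a price block | $2H-2$ | $A(2H+2)$ | $B(2H+2)+4$ |

The lemma follows from $A(H+2)=BH+2=H$ and $A(H+1)>H-1$. ∎

Suppose that $S$ is a $p$-median for a metric $\tilde d$ with $d\le\tilde d\le\gamma d$, where $\gamma<16$. Allocate every vertex to a facility that is nearest with respect to $\tilde d$. This facility lies in the same block, and every twin is allocated to its own facility.

Consider a main block. By Lemma 1, every outer facility serves a client $z_s$ or $t_i$. Since $2M\omega^2<\omega$, the same lemma shows that $o$ serves some $t_i$. So at least $2M-1$ outer facilities serve one of the $2M$ clients $z_s$. It follows that for each $i$ the $M$ clients next to $u_i$ are served by at least $M-1$ different outer facilities.

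Let $\mu$ be the minimum of $\tilde d(t_i,S)$ over all clients $t_i$ of all main blocks, and take a client $t_i$ that attains it. Close $M-1$ outer facilities that serve clients next to $u_i$, and open one of these clients. Each closed facility is within distance $\mu+\gamma+3\gamma\omega^3$ of the new one, and together they serve weight at most $MA+1$. We have thus freed $M-2$ facilities at a cost of at most
$$(MA+1)(\mu+\gamma+3\gamma\omega^3).\tag{13}$$

There are two ways to use a free facility.

- In another main block, replace $o$ by $t_1$ and $t_2$, where $o$ serves $t_1$, say. The vertices served by $o$, apart from $t_1$ and $t_2$, have weight at most $B+2\omega\le1$ and can be sent to $t_1$. This saves at least $(2-B-2\omega)\mu$.
- In a price block, replace the facility by the two clients. This saves at least $(2-\omega)(2H-2)$.

As $S$ is a $p$-median, (13) is at least $M-2$ times each of these savings.

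Assume that such a metric $\tilde d$ exists for all $M$ and all small $\omega$. Let $\omega\to0$ and then $M\to\infty$, along subsequences on which the bounded number $\mu$ converges. We obtain
$$A(\mu+\gamma)\ge\mu/A\qquad\text{and}\qquad A(\mu+\gamma)\ge4H-4.$$
Therefore
$$\gamma\ge(1-A^2)(\mu+\gamma)\ge\frac{1-A^2}{A}\,(4H-4)=16\,\frac{H^2-1}{H(H+2)},$$
which is false for large $H$. So for some choice of the parameters no such metric exists.

The same holds for a blow-up with sufficiently small $\eta$. Otherwise a subsequence of the modified metrics would converge, as $\eta\to0$, to a suitable metric for the weighted network. We conclude:

**Theorem 5** *For every $\gamma<16$ there is a metric network with unit weights and a swap-optimal set $S$ that is not a $p$-median for any lengths of distortion at most $\gamma$.*

In particular, the worst-case gap of relaxation (P) for the distortion objective is exactly 16.

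### 6.2 Larger exchange neighbourhoods

Call a partition into $p$ clusters *optimal* if, for some choice of one centre in each cluster, serving every cluster from its centre attains the $p$-median value. The centres need not be the original facilities.

Fix $\rho$. For an odd integer $H\ge3$ let
$$N=\rho+\frac{H+1}2,\qquad M=H^2,\qquad A=\frac{2H-1}{2H+2},\qquad R=\frac HA .$$
Then $A\ge1/2$ and $H+1<R\le H+2$. Let $\omega$ be rational with $0<\omega<1/(H+1)$. The distances in a *block* are those of the following graph.

- A facility $o$ of weight $\omega^2$ is joined to clients $t_1,\dots,t_N$ of weight 1 by edges of length $H$.
- Each $t_i$ is joined to a *hub* $u_i$ of weight $\omega^2$ by an edge of length 1.
- There are $M$ *outer facilities* of weight $A+\omega$. Each is joined to every hub by an edge of length $H+1$.
- For every triple of outer facilities there are $3\rho$ *junctions* of weight $A$. Each is joined to the three facilities by edges of length $R$.

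A block has $J=3\rho\binom M3$ junctions. The network consists of $J+N$ blocks, and vertices in different blocks have distance $100H$. Let $S$ be the set of all facilities.

**Lemma 7** *The set $S$ is strictly $\rho$-swap-optimal.*

*Proof* Exchange $k$ facilities, where $1\le k\le\rho$. An opened vertex saves at most $H+\omega^2(H+1)$, and an opened hub saves at most $H-1+\omega^2(H+1)$. We count the losses block by block.

If $o$ is closed, at least $N-\rho$ clients $t_i$ lose 2 each. This amounts to $H+1$.

Suppose that $j$ outer facilities of the block are closed. If $j\ge3$, then at least $2\rho$ junctions of a closed triple are not opened. They lose at least $2\rho A(H+1)\ge j(H+1)$ in total. If $j\le2$ and no hub of the block is opened, each of the $j$ facilities loses at least $(A+\omega)R\ge H+\omega$. If $j\le2$ and a hub is opened, each loses at least $(A+\omega)(H+1)\ge H-\frac12+\omega$. The total shortfall of at most 1 is then made up by the smaller saving of the hub.

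Hence the value increases by at least $k(\omega-\omega^2(H+1))>0$. ∎

For each $\omega$ take a $\rho$-swap-optimal blow-up with $\eta\le\omega$ and at least $M$ copies of every vertex. Allocate the copies of a facility to that facility and the copies of $t_i$ to $o$. Distribute the copies of each hub and each junction among the adjacent outer facilities, so that each of these receives at least one. This allocates every vertex to a nearest facility.

Let $\gamma<7/2$, and suppose that for every $\omega$ the resulting partition is optimal for some metric of distortion at most $\gamma$. Let $\omega\to0$ along a subsequence on which these metrics converge and the vertices $c(s)$ underlying the centres are constant. The limit is a metric $\tilde d$ on the original vertices with $d\le\tilde d\le\gamma d$. It has two properties:

(a) For the weights with $\omega=0$, the set $\{c(s):s\in S\}$ attains the $p$-median value.

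(b) If the cluster of $s$ contains a copy of $v$, then $c(s)$ is a centre nearest to $v$.

We claim that $c(s)=s$ for all $s$. If some $c(s)$ were a hub or a junction, then by (b) at least three centres would coincide, contrary to (a). So the outer facilities are their own centres. If $c(o)=t_i$, then $u_i$ is within distance $\gamma<H+1$ of $c(o)$, contrary to (b).

With $c(s)=s$, conditions (a) and (b) describe a convex set of metrics, because the value of the prescribed allocation is linear in the metric and $f(T)$ is concave in it. This set is invariant under the symmetries of the network. By averaging we may therefore assume that all edges $(o,t_i)$ have one new length $\tilde H$, all edges between hubs and outer facilities have one new length $\tilde r$, and all edges at junctions have one new length $\tilde R$. By (b),
$$\tilde r\le\tilde d(u_i,o)\le\tilde H+\gamma.$$

Put $\Lambda=A\tilde R\ge H$. In any block we can close two outer facilities and open a common junction. This frees one facility at a cost of at most $2A\tilde R-A\tilde R=\Lambda$, since every junction keeps an open neighbour. There are enough blocks to supply each of the following two moves in this way.

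- Replace $o$ by $t_1,\dots,t_N$. This needs $N-1$ additional facilities, so (a) gives $N\tilde H\le(N-1)\Lambda$.
- Replace all outer facilities of a block by one hub and all $J$ junctions. This needs $J+1-M$ additional facilities and changes the value of the block by at most $MA\tilde r-J\Lambda$. So (a) gives $MA\tilde r\ge(M-1)\Lambda$.

Together these inequalities yield
$$\gamma\ge\tilde r-\tilde H\ge H\Big(\frac{1-1/M}{A}-1+\frac1N\Big).$$
As $H\to\infty$, the right-hand side tends to $\frac32+2$. This is a contradiction for large $H$, and we arrive at our last theorem.

**Theorem 6** *For every $\rho\ge1$ and every $\gamma<7/2$ there are a metric network with unit weights, a $\rho$-swap-optimal set and an allocation to nearest facilities whose clusters do not form an optimal partition for any metric of distortion at most $\gamma$.*

## 7 Conclusions

For plans, the exponentially many optimality constraints of the inverse $p$-median problem can be replaced by the single exchanges. The worst-case loss in distortion is exactly a factor of 16. This gives a constant-factor approximation for arbitrary $p$, although the location problem itself is $\mathcal{NP}$-hard. The triangle inequality has a real price: by Theorem 6, the factor $3+O(1/\rho)$ known for unrestricted perturbations is not attainable by metrics that keep the clusters.

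Several questions remain open. The best polynomial approximation factor for plans lies between $5/4$ and 16, unless $\mathcal P=\mathcal{NP}$. For $\rho\ge2$ the exact worst-case distortion for $\rho$-swap optima with prescribed clusters lies between $7/2$ and 16. We do not know whether $3+O(1/\rho)$ suffices if only the facilities are kept and the clients may be reallocated. Finally, our construction relies on the service edges and does not cover solutions that route clients along prescribed paths of several edges.

## References

1. Alizadeh, B., S. Bakhteh, A modified firefly algorithm for general inverse $p$-median location problems under different distance norms. *OPSEARCH* **54**, 618–636 (2017).
2. Angelidakis, H., K. Makarychev, Y. Makarychev, Algorithms for stable and perturbation-resilient problems. *Proc. STOC* (2017).
3. Arya, V., N. Garg, R. Khandekar, A. Meyerson, K. Munagala, V. Pandit, Local search heuristics for $k$-median and facility location problems. *SIAM J. Comput.* **33**, 544–562 (2004).
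4. Awasthi, P., A.S. Bandeira, M. Charikar, R. Krishnaswamy, S. Villar, R. Ward, Relax, no need to round: integrality of clustering formulations. arXiv:1408.4045 (2014).
5. Balcan, M.-F., C. White, Clustering under local stability: bridging the gap between worst-case and beyond worst-case analysis. arXiv:1705.07157 (2017).
6. Baroughi Bonab, F., R.E. Burkard, E. Gassner, Inverse $p$-median problems with variable edge lengths. *Math. Methods Oper. Res.* **73**, 263–280 (2011).
7. Bulut, A., T.K. Ralphs, On the complexity of inverse mixed integer linear optimization. arXiv:2104.09002 (2021).
8. Burkard, R.E., C. Pleschiutschnig, J. Zhang, Inverse median problems. *Discrete Optimization* **1**, 23–39 (2004).
9. Cohen-Addad, V., C. Schwiegelshohn, On the local structure of stable clustering instances. *Proc. FOCS* (2017); arXiv:1701.08423.
10. Feige, U., A threshold of $\ln n$ for approximating set cover. *J. ACM* **45**, 634–652 (1998).
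11. Garey, M.R., D.S. Johnson, *Computers and Intractability*. W.H. Freeman, New York (1979).
12. Gassner, E., The inverse 1-maxian problem with edge length modification. *J. Comb. Optim.* **16**, 50–67 (2008).
13. Goldman, A.J., Optimal center location in simple networks. *Transp. Sci.* **5**, 212–221 (1971).
14. Guha, S., S. Khuller, Greedy strikes back: improved facility location algorithms. *J. Algorithms* **31**, 228–248 (1999).
15. Hakimi, S.L., Optimum distribution of switching centers in a communication network and some related graph theoretic problems. *Oper. Res.* **13**, 462–475 (1965).
16. Heuberger, C., Inverse combinatorial optimization: a survey on problems, methods, and results. *J. Comb. Optim.* **8**, 329–361 (2004).
17. Makarychev, K., Y. Makarychev, Certified algorithms: worst-case analysis and beyond. *Proc. ITCS* (2020).
18. Makarychev, K., Y. Makarychev, Perturbation resilience. In: T. Roughgarden (ed.), *Beyond the Worst-Case Analysis of Algorithms*, Chapter 5. Cambridge University Press (2021).
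19. Mettu, R.R., C.G. Plaxton, The online median problem. *SIAM J. Comput.* **32**, 816–832 (2003).
20. Nguyen, K.T., P.T. Vui, The inverse $p$-maxian problem on trees with variable edge lengths. *Taiwanese J. Math.* **20**, 1437–1449 (2016).
21. Teitz, M.B., P. Bart, Heuristic methods for estimating the generalized vertex median of a weighted graph. *Oper. Res.* **16**, 955–961 (1968).
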